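# Adapting to an Unknown Memory Length in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the current observation is not a Markov state, a standard remedy is to treat the last $k$ observations and actions as the state. With $Z$ observations, $A$ actions and $T$ episodes, the minimax regret for known $k$ is of order $\sqrt{(AZ)^kT}$. However, the required memory is rarely known. We determine the cost of not knowing it. Up to factors polynomial in the horizon and in logarithms, and an additive term independent of $T$, a single algorithm can guarantee regret $R_k$ for every memory length $k$ if and only if
$$R_jR_k\ \ge\ (AZ)^j\beta^{k-j}\,T\quad\text{for all } j\le k,\qquad \beta=\min\{\max\{A,Z\},\,A\sqrt Z\}.$$
General model selection methods require the same condition with $AZ$ in place of $\beta$, so we improve on them exponentially in the memory length. In particular, adaptation is free when $Z=A$, and otherwise its price grows exponentially.

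## 1 Introduction

An agent in a partially observed environment must decide how much of the past to remember. If it remembers too little, it pools situations that call for different actions and may never become optimal. If it remembers too much, it learns the same thing separately in exponentially many situations. The agent could test whether its memory is sufficient, but the evidence may lie behind actions that currently look bad. Can it check its assumption and still learn as fast as an agent that knew the right memory length?

We study this question in episodic tabular reinforcement learning, measuring performance by *regret* against the best history-dependent policy. An environment has *order* $k$ if the next reward and observation depend on the past only through the last $k$ observation–action pairs. Order one is the Markov property. An environment of order $k$ is a Markov decision process (MDP) with $(AZ)^k$ state–action pairs per step. When $k$ is known, regret $\tilde O(\sqrt{(AZ)^kT})$ is therefore attainable, up to lower-order terms [3].

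Choosing $k$ online is a basic instance of selecting a state representation [20, 21, 23]. It is also an instance of the model selection question of Foster et al. [10, 11]: can regret scale with the smallest correct model, as if that model had been given? To the best of our knowledge, the strongest guarantees for unknown $k$ come from combining one base algorithm per order [6, 24]. When tuned to be optimal for MDPs, these methods guarantee regret $\tilde O((AZ)^{k-1}\sqrt{AZT})$ at order $k$, which roughly squares the coefficient of $\sqrt T$. They rule out a longer memory by learning with it. It has remained unknown how much of this cost is necessary.

**Contributions.** We characterize the regret guarantees that can hold simultaneously over all orders.

(a) We give an algorithm that attains any guarantees satisfying the condition in the abstract (Theorem 4.2). In particular, it can be optimal for MDPs while incurring regret $\tilde O(\beta^{k-1}\sqrt{AZT})$ at order $k$. This improves the previous bound by a factor of at least $Z^{(k-1)/2}$.

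(b) We prove a matching lower bound for every algorithm (Theorem 5.1).

(c) We deduce that the price of adaptation has three regimes, with transitions at $Z=A$ and $Z=A^2$. It is subexponential in the memory length only when $Z=A$ (Corollary 5.2).

**Impact.** With binary actions and observations, the known-order regret is $2^k\sqrt T$ and the previous adaptive bound is $4^k\sqrt T$. We attain $2^k\sqrt T$ without knowing $k$. Our results need no assumptions on gaps, mixing or reachability. They also show that the sizes of the candidate state spaces do not determine the cost of choosing among them: it matters how much of the state the agent controls.

## 2 Preliminaries

### 2.1 Problem Setting

Let $\mathcal Z$ and $\mathcal A$ be sets of $Z\ge2$ observations and $A\ge2$ actions. An episode has $H$ steps and starts from a fixed observation $z_1$. At step $h$ the agent chooses $a_h$, then receives a reward $r_h\in[0,1]$ and the observation $z_{h+1}$. The *$k$-window* $w_h^k$ consists of the last $\min\{k,h\}$ pairs of $(z_1,a_1),\dots,(z_h,a_h)$.

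An environment has **order** $k$ if, for each $h$, the law of $(r_h,z_{h+1})$ given the past and $a_h$ depends only on $w_h^k$. It then also has every larger order. A *policy* is a mixture of deterministic maps from histories $(z_1,a_1,\dots,z_h)$ to actions. Write $G=\sum_h r_h$ for the return and $J(\pi)=\mathbb E^\pi G$. Fix an optimal deterministic policy $\pi^*$ and let $V^*=J(\pi^*)$. For an algorithm with returns $G_1,\dots,G_T$, define
$$\mathrm{Reg}_k=\sup_{\text{environments of order }k}\ \mathbb E\sum_{t=1}^T(V^*-G_t).$$

Let $K\le H$ be the largest order considered. We write
$$N_k=(AZ)^k,\qquad \iota=\lceil C\log(THN_K)\rceil .$$
Throughout, $C$ and $c$ denote large and small absolute constants. The notation $\tilde O$ hides a polynomial of absolute degree in $H$ and $\log(AZT)$.

### 2.2 The Algorithm

The algorithm records what it has learned as a penalty on actions. A *penalty of order $j$* is a sequence of maps $\psi_h$ from $j$-windows to $[0,2H]$ such that, in every window, some choice of the last action has penalty zero. We fix one such choice and call it the *free action*. Let $\pi_\psi$ be the policy that always plays the free action, and let $\Psi=\sum_h\psi_h(w_h^j)$.

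**Definition 2.1.** The triple $(\psi,v,\varepsilon)$ is a *certificate* if
$$V^*-J(\pi)\le \mathbb E^\pi\Psi+\varepsilon\ \ \text{for all }\pi,\qquad \mathbb E^{\pi^*}\Psi\le\varepsilon,\qquad V^*-\varepsilon\le v\le V^* .$$

**Algorithm 1.** The input is a list of targets $R_1\le\dots\le R_K$. Execution ends after $T$ episodes.

1. Set $(\psi,v,\varepsilon)=(0,0,H)$, $j=1$ and $\mathcal L=\{\pi_\psi\}$.
2. While $j\le K$ and $R_j\le\varepsilon T$:
   - Let $\ell=\max\{k\le K:R_k\le\varepsilon T\}$ and call $\mathrm{Refine}(\psi,v,\varepsilon,j,\ell)$.
   - If the call rejects, set $j\leftarrow j+1$.
   - If it accepts and returns $(\psi',v')$, set $(\psi,v,\varepsilon)\leftarrow(\psi',v',\varepsilon/2)$ and add $\pi_\psi$ to $\mathcal L$.
3. Run the bandit algorithm UCB [2] with the policies in $\mathcal L$ as arms.

The subroutine Refine is specified in Appendix B.2. It estimates values by pooling data over $j$-windows, and it rejects when the data on $\ell$-windows contradict the pooled estimates. The tested order $\ell$ decreases as the accuracy improves. Once $\varepsilon<R_k/T$, any further error in an environment of order $k$ is affordable.

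## 3 The Cost of Testing a Longer Memory

Extending a window by $d$ steps produces a tree with leaves $\mathcal T_d=(\mathcal Z\times\mathcal A)^d$. The environment chooses the observations along a path, and the agent chooses the actions.

**Definition 3.1.** A *plan* $\sigma$ assigns an action to every observation string of length $1,\dots,d$. For $x=(z_1,a_1,\dots,z_d,a_d)$, we write $x\in\sigma$ if $a_i=\sigma(z_1,\dots,z_i)$ for all $i$. A *random plan* makes these assignments independently and uniformly.

An error in the pooled model matters only if some plan meets enough of it. The next lemma, proved in Appendix A, gives two ways in which a random plan reveals such an error.

**Lemma 3.2.** Let $\sigma$ be a random plan and $\sigma^*$ any fixed plan. For every $e:\mathcal T_d\to[0,\infty)$,
$$\sum_{x\in\sigma^*}e(x)\le(d+1)\max\{A,Z\}^d\ \mathbb E\max_{x\in\sigma}e(x).$$
For every $e:\mathcal T_d\to\mathbb R$, we have $\sum_{x\in\mathcal T_d}e(x)=A^d\,\mathbb E\sum_{x\in\sigma}e(x)$.

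We apply the lemma with $e(x)$ essentially the probability of $x$ times its squared error. With $s$ episodes of one plan, a test can resolve a single $e(x)$ to accuracy about $1/s$. It can resolve the sum over the plan to accuracy about $Z^{d/2}/s$. The two parts of the lemma then suggest the costs $\max\{A,Z\}^d$ and $(A\sqrt Z)^d$. Accordingly, define
$$\beta=\min\{\max\{A,Z\},A\sqrt Z\},\qquad M_{j,k}=N_j\,\beta^{k-j}.$$
Note that $\beta\ge A$ and $\beta\ge\sqrt{AZ}$.

## 4 Analysis of the Algorithm

All proofs for this section are in Appendix B. We first state the guarantee for one call.

**Proposition 4.1.** Let $j\le\ell\le K$ and $1/T\le\varepsilon\le H$. Let $\psi$ be a penalty of order $j$, let $v\le H$, and set
$$B=CH^6\iota^6\,(M_{j,\ell}/\varepsilon+ZN_\ell).$$

(a) In every environment, Refine uses at most $B/\varepsilon$ episodes. The sum of $v-G$ over any initial segment of these episodes is at most $2B$. Any output consists of a penalty $\psi'$ of order $j$ and a number $v'\in[v,H]$.

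Suppose also that the environment has order $\ell$ and that $(\psi,v,\varepsilon)$ is a certificate. Then, with probability at least $1-1/(T(H+\iota))$:

(b) if Refine accepts, then $(\psi',v',\varepsilon/2)$ is a certificate;

(c) if the environment has order $j$, then Refine accepts.

**Theorem 4.2 (Main Result).** Let $0<R_1\le\dots\le R_K$ satisfy
$$R_jR_k\ge M_{j,k}\,T\qquad\text{for all }1\le j\le k\le K.\tag{4.1}$$
Then Algorithm 1 satisfies, for every $k\le K$,
$$\mathrm{Reg}_k\le CH^7\iota^7\,(R_k+ZN_K).$$

The parameter $K$ can be chosen from $T$, so no bound on the order is needed.

**Corollary 4.3.** There is an algorithm, depending only on $A,Z,H,T$, such that for every $k\le H$,
$$\mathrm{Reg}_k=\tilde O\big(\beta^{k-1}\sqrt{AZT}+(ZN_k)^2\big).$$
When $Z=A$, the leading term equals the known-order rate $\sqrt{N_kT}$.

## 5 Limits of Adaptivity

### 5.1 A Matching Lower Bound

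We now show that condition (4.1) is necessary. The proofs for this section are in Appendix C.

**Theorem 5.1.** Let $1\le j\le k$ and $H\ge k+j\lceil\log_AZ\rceil$. For every $T$ and every algorithm,
$$(\mathrm{Reg}_j+N_k)(\mathrm{Reg}_k+N_k)\ \ge\ \frac{c\,M_{j,k}\,T}{k^2\log(AZ)} .$$

In the hard environments, the agent pays for exploration before it sees the observations in the window. It therefore cannot wait for a convenient observation string and explore only there.

### 5.2 The Pareto Frontier

Suppose that $H\ge K(1+\lceil\log_AZ\rceil)$. For any algorithm, Theorem 5.1 shows that the targets $CK\sqrt{\log(AZ)}\,(\mathrm{Reg}_k+N_K)$ satisfy (4.1). Hence Algorithm 1 matches that algorithm at all orders simultaneously, up to $\tilde O(1)$ factors and the additive term $ZN_K$. In this sense (4.1) describes the entire Pareto frontier.

One summary of the frontier is the *price of adaptation*
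$$\mathcal P=\inf_{\text{algorithms}}\ \max_{k\le K}\ \frac{\mathrm{Reg}_k}{\sqrt{N_kT}} .$$

**Corollary 5.2.** Suppose that $H\ge K(1+\lceil\log_AZ\rceil)$ and $T\ge(ZN_K)^2$. Up to $\tilde O(1)$ factors, $1+\mathcal P$ equals $(\beta^2/AZ)^{(K-1)/4}$. Explicitly:

| Regime | $\beta$ | Price of adaptation |
|---|---|---|
| $Z\le A$ | $A$ | $(A/Z)^{(K-1)/4}$ |
| $A\le Z\le A^2$ | $Z$ | $(Z/A)^{(K-1)/4}$ |
| $Z\ge A^2$ | $A\sqrt Z$ | $A^{(K-1)/4}$ |

For fixed $A$ and $Z$ and the smallest admissible $H$ and $T$, the hidden factors are polynomial in $K$. The price is thus exponential in $K$ unless $Z=A$.

## 6 Related Work

Maillard et al. [20, 21] and Ortner et al. [23] studied regret for selecting among state representations in the average-reward setting. Their bounds do not scale with the smallest Markov representation alone. Lee et al. [15] obtained such a dependence for nested episodic models, at rate $T^{2/3}$. Methods that combine base algorithms [1, 6, 24] retain $\sqrt T$ but lose in the size of the model. Efroni et al. [7] studied learning with a known window length, and Shi et al. [26] tested the Markov property from offline data.

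Lattimore [14] determined the Pareto frontier for multi-armed bandits. Frontiers are also known for linear bandits [27], finite policy classes [22] and causal bandits [18]. Our lower bound uses the template of [4, 14]: find something that is rarely tried in the simple environment, and improve it. Applied to action sequences, this template gives the base $A$. The larger bases $Z$ and $A\sqrt Z$ come from hiding a random plan and bounding the power of adaptive tests against it.

Several tools in the upper bound come from earlier work.

- Using a simple model until a test rejects it appears in Foster et al. [10] and Chatterji et al. [5]. Bilodeau et al. [4] test a conditional independence in this way, by comparing pooled and unpooled estimates.
- The square-root cost of testing a sum of squares is classical [13]. Foster et al. [10] used it for model selection.
- Lemma B.1 is a log-barrier design in the style of Foster et al. [8]. See [9] for related designs in tabular MDPs.
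- Deleting rarely seen transitions to obtain a multiplicatively accurate model follows Qiao et al. [25].
- Spreading a budget geometrically over sample sizes is Levin's investment strategy [17, 12].
- The first part of Lemma 3.2 is a second-moment bound for percolation on a tree, as in Lyons [19].

## 7 Discussion

We have identified the regret frontier for an unknown memory length. Each additional step of memory multiplies the number of parameters by $AZ$, but it multiplies the cost of ruling that memory out by only $\beta$. Adaptation is free precisely when $\beta=\sqrt{AZ}$.

We have not optimized the powers of $H$ and $\iota$. Our bounds also do not determine the frontier when the regret is below $ZN_K$. Two further questions are whether the same three regimes appear in the average-reward setting, and what replaces $\beta$ when the required memory varies with the history.

## A Proof of Lemma 3.2

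Every leaf lies in $\sigma$ with probability $A^{-d}$, which gives the identity.

For the inequality, let $W$ be a nonempty set of leaves of $\sigma^*$ and let $X=|W\cap\sigma|$. Two leaves of $\sigma^*$ that share exactly their first $i$ observations both lie in $\sigma$ with probability $A^{i-2d}$. Each leaf has at most $Z^{d-i}$ such partners. Therefore
$$\mathbb EX=|W|A^{-d},\qquad \mathbb EX^2\le|W|A^{-2d}\sum_{i=0}^dZ^{d-i}A^i .$$
By Cauchy–Schwarz,
$$\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{|W|}{(d+1)\max\{A,Z\}^d}.$$
Apply this to $W=\{x\in\sigma^*:e(x)>t\}$ and integrate over $t>0$. ∎

## B Proofs for the Upper Bound

### B.1 Concentration and Design

We use Bernstein's inequality in the following form. A binomial variable $X$ with mean $m$ satisfies $|X-m|\le\sqrt{2m\iota}+\iota$ with probability at least $1-2e^{-\iota}$. Let $m_0=2^{12}H^2\iota$. On this event,
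$$m/2-2\iota\le X\le2m+2\iota,\qquad X\ge m_0\ \Longrightarrow\ |\log(X/m)|\le\tfrac1{8H}.\tag{B.1}$$

**Lemma B.1.** Consider finitely many strategies $\pi$. Each has a nonnegative vector $p^\pi$ with at most $N$ coordinates and a cost $\mathrm{cost}(\pi)\ge0$, and some strategy has cost zero. For every $\kappa>0$ there is a mixture $\mu$ such that, for all mixtures $\pi$ and with $0/0=0$,
$$\mathrm{cost}(\mu)\le N/\kappa,\qquad\sum_ip_i^\pi/p_i^\mu\le N+\kappa\,\mathrm{cost}(\pi).$$

*Proof.* Discard the coordinates that vanish for all strategies. Let $\mu$ maximize $\sum_i\log p_i^\mu-\kappa\,\mathrm{cost}(\mu)$. The derivative in the direction of $\pi$ is nonpositive, so
$$\sum_ip_i^\pi/p_i^\mu+\kappa\,\mathrm{cost}(\mu)\le N+\kappa\,\mathrm{cost}(\pi).$$
This gives the second claim. Taking $\pi$ of cost zero gives the first. ∎

### B.2 Definition of Refine

**Parameters.** Let $\Lambda=C_0H^5\iota^2$ for a large absolute constant $C_0$. Let $n_0=\lceil\Lambda ZN_\ell/\varepsilon\rceil$, and let $n$ be the least power of two with $n\ge\Lambda M_{j,\ell}/\varepsilon^2$. Let $\Theta=\{1,2,4,\dots\}$, ending at the first $\theta$ with $\theta\varepsilon\ge2H^2$. Every $\theta\in\Theta$ is at most $n$. We take the constant in $\iota$ large enough that $1+\log_2n\le\iota$.

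**Windows.** At step $h$, put $d=\min\{\ell-j,h\}$ and $g=h-d$. We call $y=w_h^j$ the *short window* and $x=w_h^\ell$ the *long window*, and we write $y(x)$ for the short window in which $x$ ends.

A long window consists of its *root* $u=w_g^j$, which is empty if $g=0$, followed by a leaf of $\mathcal T_d$. We write $x\in\sigma$ if this leaf lies in $\sigma$. The penalty accrued after the root, $\Psi(x)=\sum_{t=g+1}^h\psi_t(w_t^j)$, is a function of $x$.

**The model.** Refine builds substochastic kernels $\hat P_t(z\mid y)$ of order $j$, where $\hat P_0$ puts mass one on $z_1$. Let $\hat p^\pi$ denote the mass of a history or window when $\pi$ is run with these kernels. Define the model cost
$$\hat C_h(\pi)=\sum_{t\le h}\sum_{y}\hat p^\pi(w_t^j=y)\,\psi_t(y).$$
Let $\hat q(x)$ be the product of the model's transition probabilities along $x$ after its root.

After a history $\eta$ of $g$ steps, a deterministic policy $\pi$ follows some plan $\sigma_\eta$. Hence, for $x$ with root $u$,
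$$\hat p^\pi(x)=\sum_{\eta\text{ ending in }u}\hat p^\pi(\eta)\,\hat q(x)\,\mathbf 1\{x\in\sigma_\eta\}.\tag{B.2}$$

**Running a policy to step $h$.** Follow the policy through step $h$ and play free actions afterwards. If a transition with $\hat P_t=0$ occurs at some $t<h$, switch to free actions immediately and *discard* the episode. A discarded episode counts as visiting no window.

**Stage 1.** For $h=1,\dots,H$, do the following.

1. Apply Lemma B.1 to deterministic policies and short windows, with $\kappa=N_j/\varepsilon$. This gives $\mu_h$ such that, writing $\hat\mu_h=\hat p^{\mu_h}$,
$$\hat C_h(\mu_h)\le\varepsilon,\qquad\sum_y\frac{\hat p^\pi(y)}{\hat\mu_h(y)}\le N_j\Big(1+\frac{\hat C_h(\pi)}\varepsilon\Big)\quad\text{for all }\pi.\tag{B.3}$$
We set $\hat\mu_0(\emptyset)=1$, so (B.3) also holds at step $0$.

2. For each root $u$ with $\hat\mu_g(u)>0$, apply Lemma B.1 to plans. Use the vectors $\hat q(x)\mathbf 1\{x\in\sigma\}$, the model cost of steps $g+1,\dots,h$ from $u$, $N=(AZ)^{\ell-j}$, and $\kappa=\hat\mu_g(u)N_\ell/\varepsilon$. Let $\xi_h$ follow $\mu_g$ through step $g$ and then follow the resulting mixture for the root it reaches.

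3. Run $\xi_h$ to step $h$ for $n_0$ episodes, and let $\#$ denote counts. Reject unless every long window satisfies
$$n_0\hat p^{\xi_h}(x)/4-2\iota\le\#(x)\le4n_0\hat p^{\xi_h}(x)+2\iota .$$
Call $x$ *covered* if $n_0\hat p^{\xi_h}(x)\ge32\iota$.

4. If $h<H$, set $\hat P_h(z\mid y)=\#(y,z)/\#(y)$ when $\#(y,z)\ge m_0$, and set it to zero otherwise. Call $(x,z)$ *heavy* if $\#(x,z)\ge m_0$. Reject unless, for every heavy pair, $\#(x,z)/\#(x)$ is within a factor $e^{1/(4H)}$ of $\hat P_h(z\mid y(x))$.

**Stage 2.** Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, do the following.

5. Run $\mu_h$ to step $h$ for $n$ episodes. Let $f_h(y)$ be the average of $r_h+\hat V_{h+1}$ over the visits to $y$, or zero if there are none. Let $\hat V_h$ be the maximum of $f_h-\psi_h/8$ over the last action. Set
$$\psi_h'=\hat V_h-f_h+\psi_h/8,\qquad\tau(x)^2=\frac{16H^2\iota}{n\,\hat\mu_h(y(x))},\qquad\hat\rho(x)=\hat\mu_g(u)\,\hat q(x).$$

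6. For $\theta\in\Theta$, let $\mathcal X_\theta$ be the set of covered windows with $\Psi(x)\le\theta\varepsilon$. The *probe* $(\theta,\sigma)$ follows $\mu_g$ through step $g$ and then follows $\sigma$. It switches to free actions if the next action would bring the penalty accrued after step $g$ above $\theta\varepsilon$.

   For each $\theta\in\Theta$ and $i=0,\dots,\log_2(n/\theta)$, draw $2^i\iota$ independent random plans and put $s=n/(\theta2^i)$. For each plan drawn, run its probe to step $h$ for $8\iota+1$ pairs of batches, with $s$ episodes in each batch.

7. For each probe, test the following sets $S$: every singleton in $\mathcal X_\theta\cap\sigma$ and, for every root, the set of all windows in $\mathcal X_\theta\cap\sigma$ with that root. An episode gives a vector $X\in\mathbb R^S$ with
$$X_x=\hat\rho(x)^{-1/2}\big(r_h+\hat V_{h+1}-f_h(y(x))\big)\,\mathbf 1\{\text{the episode visits }x\}.$$
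Each pair of batches gives the inner product of its two sample means. Let $U_S$ be the median of these inner products. Reject if
$$U_S>384\sum_{x\in S}\hat\rho(x)\tau(x)^2+96H^2\sqrt{|S|}/s .$$

**Stopping.** At any time, reject if the sum of $v-G$ over the episodes of this call exceeds $B$. We call this the *shortfall rule*. If no rejection occurs, accept and return $\psi'$ and $v'=\max\{v,\hat V_1-\varepsilon/8\}$.

In Sections B.3 and B.4, we assume that the environment has order $\ell$, and we analyse the run with the shortfall rule removed. Each concentration event used there fails with conditional probability at most $2e^{-\iota}$. Their number is polynomial in $n$, $H$ and $N_K$. By the choice of $\iota$, they all hold with probability at least $1-1/(2T(H+\iota))$, and we work on this event.

### B.3 Analysis of Stage 1

Step 2, together with (B.2) and (B.3), gives
$$\hat C_h(\xi_h)\le\varepsilon+N_j(AZ)^{\ell-j}\varepsilon/N_\ell=2\varepsilon$$
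and, for all $\pi$,
$$\sum_x\frac{\hat p^\pi(x)}{\hat p^{\xi_h}(x)}\le(AZ)^{\ell-j}\sum_u\frac{\hat p^\pi(u)}{\hat\mu_g(u)}+\frac{N_\ell}\varepsilon\big(\hat C_h(\pi)-\hat C_g(\pi)\big)\le N_\ell\Big(1+\frac{\hat C_h(\pi)}\varepsilon\Big).\tag{B.4}$$

Let $\rho(x)$ be the true probability of visiting $x$, without being discarded, when $\mu_g$ is followed by the actions of $x$. Write $P_h$ for the true transition kernel.

**Lemma B.2.** If the environment has order $j$, then Stage 1 passes. Moreover, when any policy $\pi$ is run to step $h$, its visit probabilities up to that step are within a factor $2$ of $\hat p^\pi$, and its expected penalty is at most $2\hat C_h(\pi)$.

*Proof.* By (B.1), every nonzero entry of $\hat P_t$, and the empirical frequency of every heavy pair, is within a factor $e^{1/(8H)}$ of the true transition probability. Thus step 4 passes. Multiplying along histories gives the claims about visits and penalties. Step 3 then passes by (B.1). ∎

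Call a trajectory *regular* if all its long windows are covered and all its transitions $(w_h^\ell,z_{h+1})$ with $h<H$ are heavy. For a deterministic policy $\pi$, let $\pi^\circ$ follow $\pi$ until the first transition that is not heavy, and play free actions afterwards. Put
$$D_\pi=1+\mathbb E^\pi\Psi/\varepsilon .$$

**Lemma B.3.** Suppose that Stage 1 passes. Then the following hold for every deterministic $\pi$ and every $h$.

(a) Every covered window satisfies $\hat\rho(x)/16\le\rho(x)\le16\hat\rho(x)$.

(b) Every history $\eta$ with only heavy transitions satisfies $\mathbb P^\pi(\eta)\le2\hat p^{\pi^\circ}(\eta)$. Also, $\hat C_h(\pi^\circ)\le2\,\mathbb E^\pi\Psi$.

(c) $\mathbb P^\pi(\text{not regular})\le CH^3\iota\,\varepsilon D_\pi/\Lambda$.

*Proof.* (a) Step 3 and (B.1) show that the true visit probability of a covered $x$ under $\xi_h$ is within a factor $16$ of $\hat p^{\xi_h}(x)$. These two quantities equal $\rho(x)$ and $\hat\rho(x)$, respectively, multiplied by the probability that the plan chosen by $\xi_h$ contains $x$.

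(b) On a heavy pair, step 4 and (B.1) place $P_t$ within a factor $e^{3/(8H)}$ of $\hat P_t$. The true and model masses of a history with only heavy transitions therefore agree within a factor $2$. The policy $\pi^\circ$ incurs penalties only on such histories.

(c) If $(x,z)$ is not heavy, then (B.1) gives $\#(x)P_h(z\mid x)\le3m_0$. If $x$ is covered, then step 3 gives $\#(x)\ge3n_0\hat p^{\xi_h}(x)/16$. So the probability of a non-heavy transition from a covered $x$ is at most
$$16Zm_0\big/\big(n_0\hat p^{\xi_h}(x)\big).$$
For uncovered $x$, this quantity exceeds one. Summing over the first step at which regularity fails, and using (b) and (B.4),
$$\mathbb P^\pi(\text{not regular})\le\frac{32Zm_0}{n_0}\sum_h\sum_x\frac{\hat p^{\pi^\circ}(x)}{\hat p^{\xi_h}(x)}\le\frac{64HZm_0N_\ell D_\pi}{n_0}.$$
Substituting $m_0$ and $n_0$ completes the proof. ∎

### B.4 Analysis of Stage 2

Since a free action always exists, induction gives $f_h,\hat V_h\in[0,H-h+1]$. Define the residual on long windows by
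$$b_h(x)=\mathbb E[r_h+\hat V_{h+1}\mid w_h^\ell=x]-f_h(y(x))\in[-H,H].$$

**Lemma B.4.** Suppose that Stage 1 passes. Every set $S$ that passes its test satisfies
$$\sum_{x\in S}\hat\rho(x)\big(b_h(x)^2-C_1\tau(x)^2\big)\le C_1H^2\sqrt{|S|}/s,\qquad C_1=2^{18}.\tag{B.5}$$
If the environment has order $j$, then every test passes.

*Proof.* The probe visits each $x\in S$ with probability $\rho(x)$. By Lemma B.3(a), the quantity
$$\mathcal E=\|\mathbb EX\|^2=\sum_{x\in S}\rho(x)^2b_h(x)^2/\hat\rho(x)$$
is within a factor $256$ of $\sum_S\hat\rho\,b_h^2$. The matrix $\mathbb EXX^\top$ is diagonal with entries at most $16H^2$.

Each inner product therefore has mean $\mathcal E$ and variance at most $32H^2\mathcal E/s+256H^4|S|/s^2$. By Chebyshev's inequality and AM–GM, with probability at least $3/4$ it lies within
$$\mathcal E/2+96H^2\sqrt{|S|}/s$$
of $\mathcal E$. By Hoeffding's inequality, the median does so with probability at least $1-e^{-\iota}$. Comparing with the rejection threshold gives (B.5).

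Now suppose that the environment has order $j$. It suffices to show that $|b_h(x)|\le\tau(x)$. Write $y=y(x)$. The bound is trivial if $n\hat\mu_h(y)<16\iota$. Otherwise, Lemma B.2 and (B.1) give at least $n\hat\mu_h(y)/8$ visits to $y$ in step 5. Each visit yields a variable in $[0,H]$ with conditional mean $f_h(y)+b_h(x)$, a quantity that depends only on $y$. Hoeffding's inequality gives the bound. ∎

**Lemma B.5.** Suppose that both stages pass. For every $h$, $\theta\in\Theta$, root $u$ and plan $\sigma^*$, let $\mathcal X_{\theta,u}$ be the set of windows in $\mathcal X_\theta$ with root $u$. Then
$$\sum_{x\in\mathcal X_{\theta,u}\cap\sigma^*}\hat\rho(x)b_h(x)^2\le\frac{CH^3\iota\,\theta\beta^d}n+C_1\sum_{x\in\mathcal X_{\theta,u}}\hat\rho(x)\tau(x)^2 .$$

*Proof.* On the windows with root $u$, define
$$e(x)=\hat\rho(x)\big(b_h(x)^2-C_1\tau(x)^2\big)\mathbf 1\{x\in\mathcal X_\theta\}.$$
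Consider the two statistics
$$F_1(\sigma)=\max_{x\in\sigma}e(x)_+,\qquad F_2(\sigma)=Z^{-d/2}\Big(\sum_{x\in\sigma}e(x)\Big)_+ .$$
These functions are fixed before the plans at step $h$ are drawn. Let $F$ be either one, and put $\alpha=C_1H^2$.

The model is substochastic, so $F\le H^2\le\alpha$. By (B.5), every plan drawn at scale $i$ has $F\le\alpha\theta2^i/n$. A set of plans with probability above $2^{-i}$ is missed by all $2^i\iota$ draws with probability at most $e^{-\iota}$. On our event, a random plan therefore satisfies
$$\mathbb P(F>\alpha\theta2^i/n)\le2^{-i}\qquad\text{for }i=0,\dots,\log_2(n/\theta).$$
Integrating this tail bound gives $\mathbb EF\le\iota\alpha\theta/n$.

The two parts of Lemma 3.2 now yield
$$\sum_{x\in\sigma^*}e(x)\le(d+1)\max\{A,Z\}^d\,\frac{\iota\alpha\theta}n,\qquad\sum_xe(x)\le(A\sqrt Z)^d\,\frac{\iota\alpha\theta}n .$$
In each inequality, move the $\tau^2$ terms to the right, and extend their sum to all of $\mathcal X_{\theta,u}$. In the second, drop the nonnegative terms $\hat\rho\,b_h^2$ outside $\sigma^*$. The smaller of the two bounds is the claim. ∎

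**Lemma B.6.** If both stages pass, then every policy $\pi$ satisfies
$$\sum_h\mathbb E^\pi|b_h(w_h^\ell)|\le(\varepsilon+\mathbb E^\pi\Psi)/8 .$$

*Proof.* By linearity we may take $\pi$ deterministic. Fix $h$ and $\theta$. Apply Lemma B.5 to each plan $\sigma_\eta$ in (B.2), and then use (B.3) and Lemma B.3(b). This gives
$$\sum_{x\in\mathcal X_\theta}\hat p^{\pi^\circ}(x)b_h(x)^2\le\frac{CH^3\iota\,\theta\beta^dN_jD_\pi}n+C_1\sum_u\hat p^{\pi^\circ}(u)\sum_{x\in\mathcal X_{\theta,u}}\hat q(x)\tau(x)^2 .$$

To bound the last term, define a policy $\pi_\theta$ that follows $\pi^\circ$ through step $g$. With probability $1/\theta$ it then follows a random plan, truncated as in a probe. Otherwise it plays free actions. We have $\hat C_h(\pi_\theta)\le\hat C_h(\pi^\circ)+\varepsilon$, and
$$\hat p^{\pi_\theta}(x)\ge\frac{\hat p^{\pi^\circ}(u)\,\hat q(x)}{\theta A^d}\qquad\text{for }x\in\mathcal X_{\theta,u}.$$
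Applying (B.3) at step $h$ to $\pi_\theta$ bounds the last term by $CH^2\iota\,\theta A^dN_jD_\pi/n$.

Let $\theta(x)$ be the least $\theta\in\Theta$ with $\Psi(x)\le\theta\varepsilon$. Divide the preceding bounds by $\theta$ and sum over $\Theta$. Since $A\le\beta$ and $|\Theta|\le\iota$,
$$\sum_{x\text{ covered}}\hat p^{\pi^\circ}(x)\frac{b_h(x)^2}{\theta(x)}\le\frac{CH^3\iota^2M_{j,\ell}D_\pi}n\le\frac{CH^3\iota^2\varepsilon^2D_\pi}\Lambda .$$
Also $\theta(x)\le1+2\Psi(x)/\varepsilon$, so $\mathbb E^\pi\theta(w_h^\ell)\le2D_\pi$. Cauchy–Schwarz and Lemma B.3(b) give
$$\mathbb E^\pi\big[|b_h|\,\mathbf 1\{\text{regular}\}\big]\le CH^{3/2}\iota\,\varepsilon D_\pi/\sqrt\Lambda .$$
Sum over $h$, and use Lemma B.3(c) for the remaining trajectories. The total is at most
$$C\big(H^{5/2}\iota/\sqrt\Lambda+H^5\iota/\Lambda\big)\varepsilon D_\pi .$$
This is at most $\varepsilon D_\pi/8$ when $C_0$ is large enough. ∎

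### B.5 Proof of Proposition 4.1

**(a)** The number of episodes is at most $n_{\mathrm{tot}}=CH\iota^3(n+n_0)\le B/\varepsilon$. One episode increases the shortfall by at most $H$, so the shortfall rule keeps it below $B+H\le2B$. We have $0\le\psi_h'\le H+2H/8\le 2H$, and $\psi_h'$ vanishes at the maximizing action. Finally, $\hat V_1\le H$ gives $v'\le H$.

**(b)** Telescoping the definitions of $\psi'$ and $b_h$ gives, for every $\pi$,
$$\mathbb E^\pi\Psi'=\hat V_1-J(\pi)+\tfrac18\mathbb E^\pi\Psi+\sum_h\mathbb E^\pi b_h .$$
By Lemma B.6,
$$\hat V_1-J(\pi)-\tfrac\varepsilon8\ \le\ \mathbb E^\pi\Psi'\ \le\ \hat V_1-J(\pi)+\tfrac\varepsilon8+\tfrac14\mathbb E^\pi\Psi .$$
The left inequality at $\pi_{\psi'}$ gives $\hat V_1\le V^*+\varepsilon/8$. The right inequality at $\pi^*$ gives
$$0\le\mathbb E^{\pi^*}\Psi'\le\hat V_1-V^*+3\varepsilon/8\le\varepsilon/2 .$$
In particular, $\hat V_1\ge V^*-3\varepsilon/8$. The left inequality now gives $V^*-J(\pi)\le\mathbb E^\pi\Psi'+\varepsilon/2$ for every $\pi$. The two bounds on $\hat V_1$ also give $V^*-\varepsilon/2\le v'\le V^*$.

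**(c)** By Lemmas B.2 and B.4, only the shortfall rule can cause a rejection. By Lemma B.2, the expected penalty per episode is at most $4\varepsilon$ in steps 3 and 5, and at most $(2+\theta)\varepsilon$ for a probe at level $\theta$. There are at most $CH\iota^3n/\theta$ episodes at that level.

Since the input is a certificate, the sum of $V^*-J(\pi)$ over the policies played is at most $CH\iota^4\varepsilon(n+n_0)$. By the maximal Azuma inequality, with probability at least $1-e^{-\iota}$, all partial sums of $J(\pi)-G$ are at most
$$H\sqrt{2n_{\mathrm{tot}}\iota}\le\varepsilon n_{\mathrm{tot}}+H^2\iota/\varepsilon .$$
As $v\le V^*$, the shortfall never exceeds $B$, provided the constant in $B$ is large enough. ∎

### B.6 Proof of Theorem 4.2

Fix an environment of order $k$. We may assume $R_k\le HT$, since the bound is otherwise trivial. Condition (4.1) gives $R_1\ge\sqrt T$. Hence every call has $\varepsilon\ge1/T$, at most $\iota$ calls accept, and there are at most $H+\iota$ calls in total.

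Say that a call is *early* if $R_k\le\varepsilon T$, which is equivalent to $\ell\ge k$. The early calls come first, and the initial triple $(0,0,H)$ is a certificate. By induction and Proposition 4.1, the following holds with probability at least $1-1/T$:

- every early call receives a certificate;
- every early call that accepts returns a certificate;
- no early call with $j=k$ rejects.

The failure event contributes at most $H$ to the regret, so consider the complementary event.

All early calls have $j\le k$, and later calls have $j\le\ell<k$. Thus every call satisfies
$$M_{j,\ell}/\varepsilon\le R_jR_\ell/(\varepsilon T)\le R_j\le R_k .$$
Therefore its budget obeys $B\le CH^6\iota^6(R_k+ZN_K)$.

The loop cannot exit while $R_k\le\varepsilon T$. Unless the episodes run out first, the last early call therefore returns a certificate with accuracy below $R_k/T$. Since $v$ never decreases, every call has $V^*-v\le\max\{\varepsilon,R_k/T\}$. By Proposition 4.1(a), the sum of $V^*-G$ over all calls is at most
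$$R_k+\sum_{\text{calls}}3B\le CH^7\iota^7(R_k+ZN_K).$$

If step 3 of Algorithm 1 is reached, then $\mathcal L$ contains the free-action policy of that last certificate, whose value is at least $V^*-R_k/T$. With $L$ arms and rewards in $[0,1]$, UCB has expected regret at most $C(\sqrt{LT\log T}+L)$ [16, Theorem 7.2]. Here $L\le\iota+1$ and returns lie in $[0,H]$. This step therefore adds at most $R_k+CH\iota\sqrt T\le CH\iota R_k$. ∎

### B.7 Proof of Corollary 4.3

Let $K\le H$ be maximal with $ZN_K\le\sqrt T$, taking $K=1$ if there is no such index. Set $R_k=\beta^{k-1}\sqrt{AZT}$. Condition (4.1) reduces to $\beta^{2(j-1)}\ge(AZ)^{j-1}$, which holds. Theorem 4.2 then covers every $k$ with $ZN_k\le\sqrt T$. For all other $k$, the regret is at most $HT\le H(ZN_k)^2$. ∎

## C Proofs for the Lower Bound

### C.1 Detecting a Hidden Plan

Consider the following experiment with $n$ rounds. In each round, a tester descends $\mathcal T_d$. Observations are independent and uniform, and the tester chooses actions adaptively. At the leaf $x$ it sees a sign $Y\in\{-1,1\}$ with mean $b(x)$.

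Under $\mathbb P_0$, we have $b=0$. Under $\mathbb P_1$, a random plan $\sigma$ and independent uniform signs $\zeta_x$ are drawn once, and
$$b(x)=\varepsilon\,\zeta_x\mathbf 1\{x\in\sigma\}.$$

**Lemma C.1.** There is an absolute constant $c_0\in(0,1]$ with the following property. Suppose that $d=0$ or $Z\ge A$. Let $\varepsilon\le1/2$ and $\iota_0\ge\log(240(AZ)^d)$. If
$$Z^d\iota_0\le n\le\frac{c_0\beta^d}{(d+1)\iota_0\varepsilon^2},$$
then the laws of the transcript under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $1/10$.

*Proof.* Call a string $\nu$ of $i\le d$ pairs a *node of depth $i$*. Let $L_\nu$ be the likelihood ratio of the signs observed below $\nu$, given that $\sigma$ follows $\nu$. At leaves and internal nodes, respectively,
$$L_x=\tfrac12\prod(1+\varepsilon Y)+\tfrac12\prod(1-\varepsilon Y),\qquad L_\nu=\prod_z\frac1A\sum_aL_{\nu za}.$$
The products in $L_x$ run over the visits to $x$. The likelihood ratio of the whole transcript is $L_\emptyset$.

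Suppose a round ends at a leaf $x$ below $\nu$, and let $S_x$ be the sum of the earlier signs at $x$. By the recursion, the round changes $L_\nu$ by
$$Y\cdot L_\nu\cdot\varepsilon\tanh(S_x\operatorname{artanh}\varepsilon)\cdot\prod_{(\nu',z,a)}\frac{L_{\nu'za}}{\sum_{a'}L_{\nu'za'}},\tag{C.1}$$
where the product runs over the steps from $\nu$ to $x$. Under $\mathbb P_0$, this is a fair sign times a quantity that is known before the sign is drawn.

Put $\delta=1/(20(d+1))$ and $\lambda=n\varepsilon^2/Z^d$. Stop the process when one of the following first fails:

(i) each observation string of length $i$ has begun at most $4nZ^{-i}$ rounds;

(ii) $S_x^2\le8n\iota_0Z^{-d}$ for every leaf $x$;

(iii) $|L_\nu-1|\le\delta$ for every node $\nu$.

Condition (i) is checked before the round's sign is drawn. Since $nZ^{-i}\ge\iota_0$, a Chernoff bound shows that it fails for a given string with probability at most $e^{-\iota_0}$. While (i) holds, the maximal Hoeffding inequality shows that (ii) fails for a given leaf with probability at most $2e^{-\iota_0}$.

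Fix a node $\nu$ of depth $i$. Before stopping, we have $L_\nu\le2$, and the product in (C.1) is at most
$$\Big(\frac{1+\delta}{A(1-\delta)}\Big)^{d-i}\le2A^{-(d-i)}.$$
Since $\operatorname{artanh}\varepsilon\le2\varepsilon$, condition (ii) bounds the square of $\varepsilon\tanh(\cdot)$ by $32\varepsilon^2\lambda\iota_0$. By (i), the squared increments of the stopped process $L_\nu$ sum to at most
$$C\lambda^2\iota_0\Big(\frac Z{A^2}\Big)^{d-i}\le C\iota_0\Big(\frac{n\varepsilon^2}{\beta^d}\Big)^2\le\frac{Cc_0^2}{(d+1)^2\iota_0}.$$
Here we used $\beta^d=\min\{Z^d,A^dZ^{d/2}\}$. For small enough $c_0$, the maximal Azuma inequality shows that this stopped process violates (iii) with probability at most $2e^{-\iota_0}$.

By a union bound, stopping occurs with probability at most $10(AZ)^de^{-\iota_0}\le1/20$. If it does not occur, then $L_\emptyset\ge19/20$. The total variation distance is therefore $\mathbb E_0(1-L_\emptyset)_+\le1/10$. ∎

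### C.2 Proof of Theorem 5.1

Write $M=M_{j,k}$ and $R=\mathrm{Reg}_j+N_k$. Set
$$\iota_0=\log(240N_k),\qquad\Gamma=\frac{(k+1)\iota_0}{c_0},\qquad\varepsilon=\frac M{640\,\Gamma R}.$$
Since $M\le N_k$, we have $\varepsilon\le1/2$.

**Transitions.** Identify $\mathcal A$ with $\{0,\dots,A-1\}$ and $\mathcal Z$ with $\{0,\dots,Z-1\}$. Let $D=\lceil\log_AZ\rceil$ and $h_0=jD$. Set $z_t=0$ for $t\le j$, and
$$z_t=(Az_{t-j}+a_{t-j})\bmod Z\qquad\text{for }j<t\le h_0+j .$$
For $h_0<t\le h_0+j$, this gives $z_t=\sum_{i=1}^DA^{i-1}a_{t-ij}\bmod Z$. These $j$ sums involve disjoint sets of actions. The agent can therefore reach any $j$-window at step $h_0+j$ with certainty.

The later observations depend on the regime.

- If $Z\ge A$, they are independent and uniform. An *entrance* is a $j$-window at step $h_0+j$ whose first action is nonzero. Set $d=k-j$.
- If $Z<A$, they are zero. An *entrance* is a reachable $k$-window at step $h_0+k$ whose first action is nonzero. Set $d=0$.

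In both cases, the number $E$ of entrances satisfies $E\beta^d=(1-1/A)M\ge M/2$.

**Rewards.** At step $h_0+1$, action $0$ earns $\varepsilon/16$. At step $h_0+k$, the agent earns $(1+Y)/4$ for a random sign $Y$. These two rewards are added if $k=1$, and all other rewards are zero.

In the *null* environment, $Y$ is fair. This environment has order $j$.

For an entrance $u$, define a random *alternative* as follows. In episodes that pass through $u$, the mean of $Y$ is given by the random function $b$ of Section C.1, applied to the $d$ pairs after $u$. In all other episodes $Y$ is fair. Every realization of the alternative has order $k$.

**Indistinguishability.** Let $n=\lfloor\beta^d/(\Gamma\varepsilon^2)\rfloor$. Since $\beta\le A\sqrt Z$, we have $R/M\ge N_k/M\ge Z^{(k-j)/2}$. It follows that $n\ge Z^d\iota_0$, so Lemma C.1 applies.

Let $T_u$ be the number of episodes that pass through $u$. Under the null, each such episode costs $\varepsilon/16$. Hence some entrance $u$ satisfies
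$$\mathbb P_{\mathrm{null}}(T_u\ge n)\le\frac{16\,\mathrm{Reg}_j}{\varepsilon En}\le\frac{64\,\Gamma\varepsilon R}M=\frac1{10}.$$
A tester can simulate all episodes that avoid $u$, and it can decide whether $T_u<n$ using at most $n$ rounds. By Lemma C.1, the event $T_u<n$ has probability at least $0.8$ under the random alternative for $u$.

**Regret.** By symmetry, with probability at least $1/2$, at least half of the leaves of $\sigma$ have a positive sign. In that case, consider the policy that passes through $u$ and follows $\sigma$, except that it changes its last action at leaves with a negative sign. (When $d=0$ there is a single leaf, and its sign is positive.) This policy earns at least $1/4+\varepsilon/8$.

An episode that avoids $u$ earns at most $1/4+\varepsilon/16$ in expectation. An episode that passes through $u$ earns at most $V^*$ in expectation, because $u$ can be reached with certainty. The favourable sign pattern and the event $T_u<n$ occur together with probability at least $0.3$.

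If $n\le T/2$, we conclude that
$$\mathrm{Reg}_k\ge0.3\cdot\frac T2\cdot\frac\varepsilon{16},\qquad\text{so}\qquad R\cdot\mathrm{Reg}_k\ge cMT/\Gamma .$$
If $n>T/2$, then $T\le2M/(\Gamma\varepsilon^2)$, which rearranges to $R^2\ge cMT/\Gamma$. Since $\mathrm{Reg}_k\ge\mathrm{Reg}_j$, both cases give
$$R\,(\mathrm{Reg}_k+N_k)\ge cMT/\Gamma .$$
Finally, $\Gamma\le Ck^2\log(AZ)$. ∎

### C.3 Proof of Corollary 5.2

Let $p=\beta/\sqrt{AZ}\ge1$, so that $M_{j,k}=p^{k-j}\sqrt{N_jN_k}$. The targets $R_k=p^{(K-1)/2}\sqrt{N_kT}$ satisfy (4.1). Since $ZN_K\le\sqrt T$, Theorem 4.2 gives $\mathcal P=\tilde O(p^{(K-1)/2})$.

Conversely, apply Theorem 5.1 with $j=1$ and $k=K$. Using $N_K\le\sqrt T$, we obtain
$$(1+\mathcal P)^2\ge\frac{c\,p^{K-1}}{K^2\log(AZ)} .$$
∎
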